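\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\wb}[1]{\overline{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Counting Bases: The Optimal Confidence Radius\\ of a Linear Bandit with Given Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
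In linear bandits, the least-squares confidence ellipsoid must remain valid when the features are chosen adaptively. After $n$ steps in dimension $d$, its squared radius can be as small as $d\log\log n$ or as large as $d\log n$. Existing lower bounds use specially designed features and do not say where a given feature set falls. In this paper, we answer this question up to \emph{universal constants}, in every dimension and for every error probability $\delta\le1/2$. For a finite feature set, once $n$ exceeds a polynomial in its size and condition number, the optimal squared radius is
\[
\Theta\big(\log(\text{number of bases})+d\log\log n+\log(1/\delta)\big).
\]
For pairwise comparisons on a graph, the first term counts spanning trees. For an arbitrary compact set, it is replaced by the largest \emph{entropy of the leverage scores} of a fixed design, and our bounds match after changing the horizon from $n$ to $n^{O(\log\log n)}$. The main ingredient is a sampling strategy that turns the leverage entropy of a design into estimation error, with no dimension-dependent loss.
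\end{abstract}

\section{Introduction}

We consider confidence sets for linear and contextual linear bandits. At each step the learner selects a vector from a set of $d$-dimensional features and observes a noisy linear function of it. Most algorithms estimate the unknown parameter by regularized least squares and surround the estimate with an ellipsoid. The radius of this ellipsoid sets the bonus of optimistic algorithms and the threshold of likelihood ratio tests. If the features are fixed in advance, a squared radius of order $d+\log(1/\delta)$ is necessary and sufficient. If they depend on past rewards, a larger radius is needed.

Abbasi-Yadkori et al.~\cite{aps} used the method of mixtures~\cite{pls} to show that order $d\log n+\log(1/\delta)$ always suffices. The term $d\log n$ is an obstacle to asymptotically optimal regret, and Lattimore \& Szepesv\'ari~\cite{ls} proposed a covering argument to replace it by $d\log\log n$ for prediction errors. Tirinzoni et al.~\cite{solid} stated the corresponding bound for the whole ellipsoid and built the algorithm \textsc{SOLID} on it. Kirschner et al.~\cite{ids} avoided the issue by discarding most samples. Other bounds trade $d\log n$ for a linear dependence on the number of arms~\cite{kk} or for a dependence on the condition number of the realized design~\cite{wwr}.

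In the opposite direction, an example of Lai \& Wei~\cite{lw} shows that adaptivity can cost a full logarithm. Khamaru et al.~\cite{khamaru} proved minimax lower bounds of this kind, Lattimore~\cite{lat} showed that the bound of~\cite{aps} is unimprovable in continuous time, and Chen et al.~\cite{chen} ruled out scale-invariant bounds for $d\ge2$. All these constructions choose features that suit the proof. In a bandit problem the features are given, and one would like to know the best radius for those features.

\textbf{Contributions.} We determine this radius as a function of the feature set.
\begin{itemize}
\item We introduce the \emph{leverage entropy} of a feature set, which involves only fixed designs. We prove that it lower bounds the squared radius for every spanning feature set, with constants independent of the dimension and already at $\delta=1/2$ (Thm.~\ref{th:lower}). This is our main technical result.
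\item We show that the method of mixtures with a suitable prior attains this lower bound, up to a quasi-polynomial change of horizon (Thm.~\ref{th:upper}).
\item For finite feature sets, which is the setting of~\cite{ls,solid}, we obtain matching bounds \emph{at the same horizon} after a polynomial burn-in. The features then matter only through their number of bases (Thm.~\ref{th:finite}).
\item We evaluate the radius for graphs, the hypercube, and trigonometric features. We also show that the concentration bound of~\cite[Thm.~1]{solid} fails as stated, and we identify the missing term.
\end{itemize}
App.~\ref{app:related} gives a closer comparison with earlier work and credits the techniques we borrow.

\section{Preliminaries}

Let $\Phi$ be a compact subset of the unit ball of $\R^d$. In a contextual problem, $\Phi$ collects the features of all context-arm pairs. At step $t$, a strategy $\pi$ selects $x_t\in\Phi$ as a measurable function of the past and of independent randomness. It then observes $x_t^\T\theta^\star+\xi_t$, where the $\xi_t$ are independent standard Gaussians. Our upper bounds also hold for conditionally $1$-sub-Gaussian noise and any context process. Our lower bounds assume that every feature is available at every step. Throughout, $C$ and the constants in $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ are universal.

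\textbf{Regularized least-squares estimator.} Define
\[
\wb V_t:=I+\sum_{s\le t}x_sx_s^\T,\qquad S_t:=\sum_{s\le t}\xi_sx_s,\qquad Q_t:=\|S_t\|^2_{\wb V_t^{-1}}.
\]
The estimator satisfies $\wh\theta_t-\theta^\star=\wb V_t^{-1}(S_t-\theta^\star)$, so $\|\wh\theta_t-\theta^\star\|_{\wb V_t}$ differs from $\sqrt{Q_t}$ by at most $\|\theta^\star\|$. Other noise levels and larger regularizers reduce to this case by rescaling. The \emph{optimal squared radius} is
\[
c^\star(n,\delta):=\inf\Big\{q:\ \P^\pi\big\{\max_{t\le n}Q_t>q\big\}\le\delta\ \text{ for all strategies }\pi\Big\}.
\]
It does not depend on $\theta^\star$, so in the lower bounds we let the strategy observe $\xi_t$.

\textbf{Leverage entropy.} A \emph{design} is a finitely supported function $w:\Phi\to[0,\infty)$. Its matrix and its \emph{leverage scores} are
\[
V(w):=I+\sum_xw_xxx^\T,\qquad\tau_x(w):=w_x\|x\|^2_{V(w)^{-1}}.
\]
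The scores lie in $[0,1]$ and sum to at most $d$. For a nonnegative vector $p$, let $\Ent(p):=\sum_xp_x\log(1/p_x)$.

A set of vectors is \emph{$N$-stable} if each element is at distance at least $1/N$ from the span of the others. A design is \emph{$N$-admissible} if its total weight and its support size are at most $N$, and every subset of its support with at most two elements is $N$-stable. The last condition prevents one direction from being counted many times. The \emph{leverage entropy} of $\Phi$ at scale $N$ is
\[
\cE_N:=\sup\big\{\Ent(\tau(w)):\ w\text{ is $N$-admissible}\big\}.
\]
It is nondecreasing in $N$. It is large when many distinct features can share the task of measuring the same $d$ dimensions.

\section{Lower Bound}\label{sec:lower}

We only need the features to span $\R^d$ at the scale under consideration.

\begin{assumption}\label{asm:span}
$N\ge\max\{d,16\}$ is an integer and $\Phi$ contains an $N$-stable basis of $\R^d$.
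\end{assumption}

\begin{theorem}\label{th:lower}
Under Asm.~\ref{asm:span}, for all $n\ge N^C$ and $\delta\in(0,1/2]$,
\[
c^\star(n,\delta)\ge\frac1C\Big(\cE_N+d\log\log N+\log(1/\delta)\Big).
\]
\end{theorem}

The last two terms come from sampling a single basis. The first requires a strategy that exploits all the redundancy in $\Phi$, and we describe it here (see App.~\ref{app:lower} for the proofs).

\textbf{Whitening.} Fix an $N$-admissible design $w$ and let $V:=V(w)$. We discard the features with leverage below $N^{-2}$, which lowers the entropy by at most $2\log(N)/N\le1$. Denote the remaining features by $x_1,\dots,x_K$ and their scores by $\tau_1,\dots,\tau_K$. Let $l_i:=\|V^{-1/2}x_i\|$ and $u_i:=V^{-1/2}x_i/l_i$. Since $I\preceq V\preceq N^2I$,
\begin{equation}\label{eq:frame}
\sum_i\tau_iu_iu_i^\T\preceq I,\qquad\tau_i,\,l_i\in[N^{-2},1],\qquad\dist(u_i,\R u_j)\ge N^{-2}\quad(i\ne j).
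\end{equation}
We call $A\subseteq[K]$ \emph{well-conditioned} if the Gram matrix of $(u_i)_{i\in A}$ has all its eigenvalues in $[1/5,9]$. This property passes to subsets, including the empty set. Set $\eta:=N^{-2}/100$ and $\epsilon:=\eta^3$. Given a random well-conditioned set $T$, let $P$ be the orthogonal projection onto its span, and let
\[
Y\mid T\ \sim\ \cN\big(0,\,I-P+\epsilon^2P\big).
\]
Thus $Y$ is a random vector that is almost orthogonal to the features in $T$. We write $\mathrm I(T;Y)$ for the mutual information.

\begin{lemma}\label{lem:info}
There is a random well-conditioned set $T$ with $\mathrm I(T;Y)\ge\Ent(\tau)/2048-O(d)$.
\end{lemma}

The difficulty is that many sets may have almost the same span, in which case $Y$ cannot tell them apart. We handle it by splitting a larger set into two random halves. A feature may have many substitutes modulo one half, but it is unlikely to have many modulo both.

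\textbf{Sampling strategy.} The strategy simulates a fictitious Bayesian problem, in which a parameter $\theta$ orthogonal to the hidden set $T$ is revealed gradually. It pulls each feature according to the posterior probability that the feature belongs to $T$, and it uses the observed noise to drive the simulation. In the end, the noise is correlated with the predictions of $\theta$, and least squares fits this spurious signal.

\begin{lemma}\label{lem:strategy}
For any random well-conditioned set $T$ and any $n\ge N^C$, some strategy satisfies
\[
\E\big[\max_{t\le n}Q_t\big]\ge\mathrm I(T;Y)/2304-O(d).
\]
\end{lemma}

For this to work, the posterior mean of each pulled feature must be small compared with its posterior standard deviation, on average. We obtain this from an exact identity (Eq.~\ref{eq:stein}), which is why no factor of $d$ is lost.

\section{Optimal Confidence Sets}

Let $\gamma_V$ be the density of $\cN(0,V^{-1})$. We apply the method of mixtures with a prior that dominates $\gamma_V$ for every design matrix the learner could produce (see App.~\ref{app:upper} for the proofs).

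\begin{lemma}\label{lem:mixture}
Let $g$ be integrable with $g\ge\gamma_{V(w)}$ for all designs $w$ of total weight at most $n$. With $L:=\log(\delta^{-1}\int g)$,
\begin{equation}\label{eq:radius}
c^\star(n,\delta)\le2L+d+d\log(2+4L/d).
\end{equation}
\end{lemma}

For a linearly independent set $B\subseteq\Phi$ with Gram matrix $G_B$, define
\[
\psi_B(\theta):=\gamma_I(\theta)\sqrt{\det G_B}\,\prod_{x\in B}\big((x^\T\theta)^2+1/n\big)^{-1/2},\qquad\psi_\emptyset:=\gamma_I.
\]

\begin{lemma}\label{lem:envelope}
If $w$ has total weight at most $n$, then $\gamma_{V(w)}\le\sqrt e\,\max_B\psi_B$, where $B$ ranges over the independent subsets of the support of $w$. Moreover, $\int\psi_B\le\ell^d$ with $\ell:=2+\log(nd)$.
\end{lemma}

It remains to bound the effective number of sets $B$ that attain the maximum. We do so by constructing one design whose leverage scores reproduce the frequencies with which features appear in these sets.

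\begin{theorem}\label{th:upper}
Let $n\ge\max\{d,16\}$ and $\Lambda:=\min\{\log\log n,\log(2d)\}$. For all $N\ge n^{C\Lambda}$ and $\delta\in(0,1)$,
\[
c^\star(n,\delta)\le C\Big(\cE_N+d\log\log n+\log(1/\delta)\Big).
\]
\end{theorem}

Together, Thm.~\ref{th:lower} and~\ref{th:upper} give a converse to the method of mixtures. Suppose $\Phi$ contains an $n$-stable basis. Any squared radius that is valid up to horizon $n^{C\Lambda}$, however it was derived, is matched up to a universal factor at horizon $n$ by Lem.~\ref{lem:mixture}.

\section{Analysis of Finite Feature Sets}

Let $\Phi$ be finite and span $\R^d$. Remove the zero vector, keep one longest feature on each line through the origin, and call the resulting set $\Phi_0$. Let $K:=|\Phi_0|$, and let $b(\Phi)$ be the number of bases of $\R^d$ contained in $\Phi_0$. The \emph{condition number} $\kappa$ is the smallest number such that every independent subset of $\Phi_0$ is $\kappa$-stable.

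\begin{theorem}\label{th:finite}
For all $n\ge(2\kappa K)^C$ and $\delta\in(0,1/2]$,
\[
c^\star(n,\delta)=\Theta\Big(\log b(\Phi)+d\log\log n+\log(1/\delta)\Big).
\]
Furthermore, for all $n\ge1$, the bound~\eqref{eq:radius} holds with $L=\log(b(\Phi)/\delta)+d\log(2\ell)+1/2$.
\end{theorem}

The proof is in App.~\ref{app:finite}. The three terms have separate origins. \textbf{1)} The first is the cost of letting the learner choose \emph{which} features to rely on. It depends only on the pattern of linear dependencies, so angles and lengths affect only the burn-in. It can be computed up to an additive $O(d)$ in polynomial time~\cite{aov}. \textbf{2)} The second is the cost of choosing \emph{how often} to pull each of $d$ features. \textbf{3)} The third is present even without adaptivity.

In particular, beyond the burn-in, a squared radius of order $d\log\log n+\log(1/\delta)$ is valid for all $\delta$ if and only if $\log b(\Phi)=O(d\log\log n)$.

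\section{Examples}

\begin{corollary}\label{cor:examples}
Let $d\ge2$, $n\ge(2d)^C$, and $\delta\in(0,1/2]$. Then $c^\star(n,\delta)=\Theta(\Gamma+d\log\log n+\log(1/\delta))$ in each of the following cases.
\begin{enumerate}
\item The features are $(e_u-e_v)/\sqrt2$ for the edges $uv$ of a connected simple graph on $\{0,\dots,d\}$, with $e_0:=0$. Here $\Gamma$ is the logarithm of the number of spanning trees.
\item The features are $\{\pm1/\sqrt d\}^d$. Here $\Gamma=d\min\{d,\log n\}$.
\item The dimension is even and the features are $\sqrt{2/d}\,(\cos ku,\sin ku)_{k=1}^{d/2}$ for $u\in[0,2\pi]$. Here $\Gamma=d\log n$.
\end{enumerate}
\end{corollary}

The proof is in App.~\ref{app:examples}.

\textbf{Counting arms is not enough.} Consider a clique on about $d^{3/4}$ vertices with a pendant path, and a chain of about $\sqrt d$ cliques of size $\sqrt d$. Both graphs have $\Theta(d^{3/2})$ well-separated features, and for both the largest value of $\log\det\wb V_n$ is $\Theta(d\log n)$. At polynomial horizons and constant $\delta$, Cayley's formula shows that their squared radii are $\Theta(d\log\log d)$ and $\Theta(d\log d)$, respectively.

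\textbf{The confidence set of \textsc{SOLID}.} For $d=2$, the proof of the third case uses a regular polygon with $n^{\Omega(1)}$ vertices and gives $c^\star(n,1/2)=\Omega(\log n)$. The squared radius in~\cite[Thm.~1]{solid} does not depend on the number of arms and is $O(\log\log n)$ here. That statement is therefore false, as the results of~\cite{lw,lat} already suggest. The faulty step, in App.~J.2 of~\cite{solid}, passes from coordinatewise bounds on a vector to a bound on its $\wb V_t$-norm.

The explicit radius of Thm.~\ref{th:finite} is a valid replacement. It keeps the two properties for which that bound was introduced. At $\delta=1/n$ it equals $(2+o(1))\log n$, and it depends only logarithmically on the number of arms, since $b(\Phi)\le(eK/d)^d$.

\section{Conclusion}

We characterized the least-squares confidence radius under adaptive sampling by a static property of the features, namely the number of bases for finite sets and the leverage entropy in general. For general sets our bounds are compared at different horizons, and we do not know whether the factor $\Lambda$ in the exponent can be removed. The universal constants in the lower bound are large and we have not optimized them. Finally, our lower bounds concern least squares. It would be interesting to know for which feature sets another estimator does substantially better.

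\appendix

\section{Notation and Definitions}

\begin{center}
\begin{tabular}{ll}
\toprule
$p^A$ & The product $\prod_{i\in A}p_i$\\
$A+i$, $A-i$ & The sets $A\cup\{i\}$ and $A\setminus\{i\}$\\
$G_A$, $\spn A$ & Gram matrix and span of the vectors in, or indexed by, $A$ ($\det G_\emptyset=1$)\\
$h_i$, $h(A)$ & $\log(1/\tau_i)$ and $\sum_{i\in A}h_i$\\
$\mathrm H(\cdot)$ & Shannon entropy\\
\bottomrule
\end{tabular}
\end{center}

We use two elementary facts repeatedly. The first is the Cauchy--Binet identity
\[
\det\Big(I+\sum_ia_iv_iv_i^\T\Big)=\sum_Aa^A\det G_A.
\]
The second is that an $N$-stable set $B$ satisfies $G_B\succeq I/(dN^2)$. Indeed, each diagonal entry of $G_B^{-1}$ is the inverse squared distance of one vector from the span of the others.

\section{Comparison to Related Work}\label{app:related}

\begin{center}
\small
\begin{tabular}{lll}
\toprule
Result & Features & Squared radius at constant $\delta$\\
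\midrule
Upper bound \cite{aps} & any & $\log\det\wb V_n$\\
Upper bound \cite{kk} & $K$ vectors & $K\log\log n$\\
Upper bound \cite{wwr} & any & $\log\log n+d+d\log(\lambda_{\max}(\wb V_n)/\lambda_{\min}(\wb V_n))$\\
Lower bound \cite{lat} & chosen in the proof & $d\log n$, in continuous time\\
Thm.~\ref{th:lower} and \ref{th:upper} & any spanning compact set & $\cE_N+d\log\log n$, up to the choice of $N$\\
Thm.~\ref{th:finite} & any spanning finite set & $\Theta(\log b(\Phi)+d\log\log n)$, after the burn-in\\
\bottomrule
\end{tabular}
\end{center}

The bounds of~\cite{aps,wwr} depend on the realized design and can be smaller than $c^\star$ on particular runs. The lower bounds of~\cite{khamaru} apply to all estimators. Our proofs draw on the following ideas.
\begin{itemize}
\item \textit{Lower bound.} Steering the features toward the zeros of a spurious fit is the mechanism behind~\cite{lw,lat}, and it resembles feedback coding~\cite{sk}. The fictitious problem is a stochastic localization~\cite{eldan,em}. Lem.~\ref{lem:barrier} adapts the barrier method of~\cite{bss,ss} in the online form of~\cite{cmp}.
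\item \textit{Upper bound.} Using the upper envelope of a family of densities as a prior goes back to Shtarkov~\cite{shtarkov}. Reweighting vectors to obtain prescribed leverage scores is a regularized form of Forster's transform~\cite{forster}.
\end{itemize}

\section{Lower Bound (Proof of Thm.~\ref{th:lower})}\label{app:lower}

\subsection{Outline}

We work with the vectors in~\eqref{eq:frame}.
\begin{description}
\item[Step 1] (App.~\ref{app:barrier}) We sample a well-conditioned set with marginals comparable to $\tau$.
\item[Step 2] (App.~\ref{app:halves}) We show that few features have many substitutes modulo each of two disjoint sets.
\item[Step 3] (App.~\ref{app:info}) We combine these facts to prove Lem.~\ref{lem:info}.
\item[Step 4] (App.~\ref{app:strategy}) We construct the strategy of Lem.~\ref{lem:strategy}.
\item[Step 5] (App.~\ref{app:final}) We pass from expectations to quantiles and add the remaining terms.
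\end{description}

\subsection{Sampling a Well-Conditioned Set}\label{app:barrier}

\begin{lemma}\label{lem:barrier}
There is a random well-conditioned set $B_0$ such that $\P\{i\in B_0\}\ge\tau_i/128$ for all $i$, and $\P\{B_0=A\}\le\tau^A$ for all $A$.
\end{lemma}

\begin{proof}
Let $p_i:=\tau_i/64$ and $M_i:=\sum_{j\le i}p_ju_ju_j^\T\preceq I/64$. We examine the indices in order. Let $U_i$ have as columns the vectors accepted up to step $i$, and define
\[
X_i:=8I+2M_i-U_iU_i^\T,\qquad D_i:=\tfrac14I-2M_i\succeq\tfrac7{32}I,\qquad X'_i:=D_i-U_iU_i^\T.
\]
Index $i$ is \emph{eligible} if $a:=u_i^\T X_{i-1}^{-1}u_i\le1/2$ and $a':=u_i^\T(X'_{i-1})^{-1}u_i\ge2$. An eligible index is accepted with probability $p_i$, and the others are rejected. Let $B_0$ be the accepted set. Clearly $\P\{B_0=A\}\le p^A\le\tau^A$.

\textit{Conditioning.} We maintain the invariants $X_i\succ0$ and $U_i^\T D_i^{-1}U_i\succ I$. The first is preserved because $a<1$ at each acceptance. Under the second, Woodbury's formula gives (dropping indices)
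\[
(X')^{-1}=D^{-1}-D^{-1}U\big(U^\T D^{-1}U-I\big)^{-1}U^\T D^{-1}\preceq D^{-1}.
\]
Hence $a'$ is well defined and $a'\le32/7$. By the same formula, appending $u_i$ to $U$ extends $U^\T D^{-1}U-I$ with Schur complement $a'-1>0$. Decreasing $D$ also preserves the invariant. At the end, the two invariants give $\frac7{32}I\preceq G_{B_0}\preceq9I$.

\textit{Marginals.} We use the formula
\[
(X-suu^\T)^{-1}=X^{-1}+\frac{s}{1-s\,u^\T X^{-1}u}\,X^{-1}uu^\T X^{-1}
\]
and study its scalar coefficient. Write $p=p_i$.

For $X$, we have $s=-2p$ at a rejection, which gives a negative coefficient, and $s=1-2p$ at an acceptance. At an eligible index the mean coefficient is at most $2p(1-2p)-2p(1-p)/(1+p)\le0$.

For $X'$, we have $s=2p$ at a rejection, which gives a positive coefficient because $2pa'\le1/7$. At an acceptance $s=1+2p$, and the coefficient is $-1/(a'-1/s)\ge-1$. At an eligible index the mean coefficient is at least $2p(1-p)-p\ge0$.

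Therefore $\E X_i^{-1}\preceq I/8$ and $\E(X'_i)^{-1}\succeq4I$ for all $i$. Markov's inequality, applied to $a$ and to $32/7-a'$, gives $\P\{a>1/2\}\le1/4$ and $\P\{a'<2\}\le2/9$. Each index is thus eligible with probability at least $1/2$.
\end{proof}

\subsection{Counting Substitutes}\label{app:halves}

Let $i\notin A$ with $A+i$ well-conditioned, and let $v(i,A)$ be a unit vector in $\spn(A+i)$ orthogonal to $\spn A$. We call $k\in[K]$ a \emph{substitute for $i$ modulo $A$} if
\[
\dist\big(u_k,\spn(A+i)\big)\le\eta^2\qquad\text{and}\qquad|u_k^\T v(i,A)|\ge\eta.
\]
Let $\chi(i,A)$ be the sum of $\tau_k(u_k^\T v(i,A))^2$ over these substitutes. By~\eqref{eq:frame}, $\chi(i,A)\le1$. For a well-conditioned set $B$, let $J(B):=\{i\notin B:B+i\text{ is well-conditioned}\}$.

\begin{lemma}\label{lem:halves}
If a well-conditioned set $B$ is the disjoint union of $A_1$ and $A_2$, then
\[
\sum_{i\in J(B)}\chi(i,A_1)\,\chi(i,A_2)\le36d.
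\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto $(\spn B)^\perp$. Fix $i\in J(B)$ and, for $r=1,2$, a substitute $k_r$ for $i$ modulo $A_r$. We can write
\begin{equation}\label{eq:decomp}
u_{k_r}=c_ru_i+f_r+e_r,\qquad f_r\in\spn A_r,\quad e_r\perp\spn(A_r+i),\quad\|e_r\|\le\eta^2.
\end{equation}
Taking the inner product with $v(i,A_r)$ shows that $|c_r|\ge|u_{k_r}^\T v(i,A_r)|\ge\eta$. Hence $\|\Pi u_{k_r}/c_r-\Pi u_i\|\le\eta$. Since $B+i$ is well-conditioned, $1/5\le\|\Pi u_i\|^2\le1$. It follows that $u_{k_1}^\T\Pi u_{k_2}/(c_1c_2)\ge1/5-3\eta\ge1/6$, and so
\begin{equation}\label{eq:pair}
\big(u_{k_1}^\T v(i,A_1)\big)^2\big(u_{k_2}^\T v(i,A_2)\big)^2\le c_1^2c_2^2\le36\big(u_{k_1}^\T\Pi u_{k_2}\big)^2.
\end{equation}

Next, we show that $(k_1,k_2)$ determines $i$. Suppose the same pair also arises for $j\in J(B)$. Comparing the decompositions~\eqref{eq:decomp} for $i$ and $j$ and dividing by $c_r$, we get
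\[
u_i=a_ru_j+g_r+e'_r,\qquad g_r\in\spn A_r,\quad\|e'_r\|\le2\eta\qquad(r=1,2).
\]
Thus $\|(a_1-a_2)u_j+g_1-g_2\|\le4\eta$. Since $B+j$ is well-conditioned, the coefficient vector of this combination has norm at most $4\sqrt5\eta$. As $A_1$ and $A_2$ are disjoint, $\|g_1\|\le12\sqrt5\eta\le27\eta$. Then $\dist(u_i,\R u_j)\le29\eta<N^{-2}$, which forces $i=j$.

Let $M:=\sum_k\tau_ku_ku_k^\T\preceq I$. By~\eqref{eq:pair} and this uniqueness, the sum in the statement is at most
\[
36\sum_{k_1,k_2}\tau_{k_1}\tau_{k_2}\big(u_{k_1}^\T\Pi u_{k_2}\big)^2=36\tr(\Pi M\Pi M)\le36d.\qedhere
\]
\end{proof}

\subsection{Proof of Lem.~\ref{lem:info}}\label{app:info}

\paragraph{The random set.} Let $\lambda_i:=\tau_i^{7/8}$. Draw a well-conditioned set $B$ with probability proportional to $\lambda^B$, and split it into $T$ and $T'$ using independent fair coins. Since subsets of well-conditioned sets are well-conditioned,
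\begin{equation}\label{eq:prior}
\P\{T=A\}\le\P\{A\subseteq B\}\le\lambda^A.
\end{equation}
The function $f(\alpha):=\log\sum_A\tau^Ae^{\alpha h(A)}$, where $A$ ranges over well-conditioned sets, is convex. We have $f(0)\le\sum_i\tau_i\le d$. By Lem.~\ref{lem:barrier} and Jensen's inequality, $f(1/8)\ge\E h(B_0)/8\ge\Ent(\tau)/1024$. Therefore
\begin{equation}\label{eq:hB}
\E h(B)=f'(1/8)\ge8\big(f(1/8)-f(0)\big)\ge\Ent(\tau)/128-8d.
\end{equation}

\paragraph{Most elements have few substitutes.} Call $i\in B$ \emph{crowded} if $\chi(i,T-i)\chi(i,T'-i)>\sqrt{\tau_i}$. Adding $i\in J(B)$ to $B$ multiplies its probability by $\lambda_i$. Hence, for any function $F\ge0$,
\[
\E\sum_{i\in B}F(i,T-i,T'-i)=\E\sum_{i\in J(B)}\lambda_iF(i,T,T').
\]
Moreover, $\lambda_ih_i\le\sqrt{\tau_i}$, because $t^{3/8}\log(1/t)\le8/(3e)<1$. Lem.~\ref{lem:halves} then gives
\[
\E\sum_{i\text{ crowded}}h_i\le\E\sum_{i\in J(B)}\chi(i,T)\chi(i,T')\le36d.
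\]
Let $\wb\chi:=\max\{\chi,1/N\}\le1$. Since $\tau_i\ge N^{-2}$, an element that is not crowded satisfies $\wb\chi(i,T-i)\wb\chi(i,T'-i)\le\sqrt{\tau_i}$. Given $B$, the coin of $i$ is independent of $T-i$, and $T,T'$ are exchangeable. Thus
\begin{equation}\label{eq:crowd}
\E\sum_{i\in T}\log\frac1{\wb\chi(i,T-i)}=\frac14\,\E\sum_{i\in B}\log\frac1{\wb\chi(i,T-i)\wb\chi(i,T'-i)}\ge\frac{\E h(B)-36d}8.
\end{equation}

\paragraph{Decoding.} Define
\[
a_k(Y):=\frac{\tau_k}\epsilon\exp\Big(-\frac{(u_k^\T Y)^2}{2\epsilon^2}\Big),\qquad q(A\mid Y):=\frac{a(Y)^A\det G_A}{\det\big(I+\sum_ka_k(Y)u_ku_k^\T\big)}.
\]
By Cauchy--Binet, $q(\cdot\mid Y)$ is a distribution on subsets of $[K]$. Nonnegativity of relative entropy and~\eqref{eq:prior} give $\mathrm I(T;Y)\ge\E\log\big(q(T\mid Y)/\lambda^T\big)$.

Condition on $T$ and let $r_k:=\dist(u_k,\spn T)$. The variance of $u_k^\T Y$ is at least $r_k^2$, and it equals $\epsilon^2$ for $k\in T$. A Gaussian integral gives $\E[a_k(Y)\mid T]\le\tau_k/\max\{\epsilon,r_k\}$. Let
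\[
R:=I+\sum_k\frac{\tau_ku_ku_k^\T}{\max\{\epsilon,r_k\}}.
\]
Using the concavity of $\log\det$, the bound $\det G_T\ge5^{-d}$, and $\log(\tau_k/\lambda_k)=-h_k/8$, we obtain
\begin{equation}\label{eq:decode}
\mathrm I(T;Y)\ge\E\Big[|T|\log(1/\epsilon)-h(T)/8-\log\det R\Big]-O(d).
\end{equation}

Complete the vectors $v_i:=v(i,T-i)$, $i\in T$, with an orthonormal basis $(z_j)$ of $(\spn T)^\perp$. Up to signs, the $v_i$ are the normalized dual basis of $(u_i)_{i\in T}$. Their Gram determinant is therefore $\det(G_T^{-1})/\prod_i(G_T^{-1})_{ii}\ge45^{-d}$. Hadamard's inequality in this basis yields
\[
\log\det R\le\sum_{i\in T}\log(v_i^\T Rv_i)+\sum_j\log(z_j^\T Rz_j)+d\log45.
\]
By $\log t\le t-1$, the second sum is at most $\sum_k\tau_kr_k\le d$. For the first sum, we separate the indices $k$ with $r_k>\eta^2$, those with $|u_k^\T v_i|<\eta$, and the substitutes. This gives
\[
\epsilon\,v_i^\T Rv_i\le\epsilon+\epsilon/\eta^2+d\eta^2+\chi(i,T-i)\le2\wb\chi(i,T-i).
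\]
We plug these bounds into~\eqref{eq:decode} and use~\eqref{eq:crowd} together with $\E h(T)=\E h(B)/2$. The result is $\mathrm I(T;Y)\ge\E h(B)/16-O(d)$, and~\eqref{eq:hB} concludes the proof.\qed

\subsection{Proof of Lem.~\ref{lem:strategy}}\label{app:strategy}

\paragraph{The fictitious problem.} Given $T$, let $\theta\sim\cN(0,I-P)$. Let $W$ be an independent standard Brownian motion in $\R^d$, and set $Z_s:=s\theta+W_s$ for $0\le s\le\bar s:=\epsilon^{-2}-1$. Given $T$, the vector $Z_{\bar s}/\sqrt{\bar s^2+\bar s}$ has the law of $Y$. Let $(\cG_s)$ be the filtration of $Z$, and define
\[
\wb\theta_s:=\E[\theta\mid\cG_s],\qquad\Sigma_s:=\mathrm{Cov}(\theta\mid\cG_s),\qquad\wb P_s:=\E[P\mid\cG_s].
\]
With respect to the prior, the posterior of $(T,\theta)$ has density proportional to $\exp(Z_s^\T\theta-s\|\theta\|^2/2)$. Hence $\wb\theta_s$ is a smooth function of $Z_s$ with Jacobian $\Sigma_s$. Moreover,
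\[
\E[\theta\mid T,\cG_s]=\frac{(I-P)Z_s}{1+s},\qquad\wb\theta_s=\frac{(I-\wb P_s)Z_s}{1+s}.
\]
Define
\[
\iota(s):=\E\big\|\E[\theta\mid T,\cG_s]-\wb\theta_s\big\|^2=\frac{\E\big[Z_s^\T(\wb P_s-\wb P_s^2)Z_s\big]}{(1+s)^2},\qquad\nu(s):=\E\tr(\wb P_s\Sigma_s).
\]
We have $\mathrm I(T;Y)=\mathrm I(\theta;Z_{\bar s})-\mathrm I(\theta;Z_{\bar s}\mid T)$. Applying Prop.~\ref{prop:cited}(a) to both terms gives $\mathrm I(T;Y)=\frac12\int_0^{\bar s}\iota(s)\,ds$.

\paragraph{An exact identity.} Since $P\theta=0$, we have $PW_s=PZ_s$. We apply Gaussian integration by parts to $W_s$ given $(T,\theta)$, which is justified because $\wb\theta_s$ and $\Sigma_s$ grow polynomially in $Z_s$. This gives
\begin{equation}\label{eq:stein}
s\,\nu(s)=s\,\E\tr(P\Sigma_s)=\E\big[\wb\theta_s^\T PW_s\big]=\E\big[\wb\theta_s^\T\wb P_sZ_s\big]=(1+s)\,\iota(s).
\end{equation}
In particular, $\iota\le\nu$. Also $\E[\wb\theta_s^\T\wb P_s\wb\theta_s]\le\iota(s)$, because $\wb P_s(I-\wb P_s)^2\preceq\wb P_s(I-\wb P_s)$. With $\mathcal V:=\int_0^{\bar s}\nu(s)\,ds$, we conclude that
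\begin{equation}\label{eq:cost}
\mathcal V\ge2\,\mathrm I(T;Y),\qquad\E\big[\theta^\T\wb P_s\theta\big]=\nu(s)+\E\big[\wb\theta_s^\T\wb P_s\wb\theta_s\big]\le2\nu(s).
\end{equation}

\paragraph{Discretization.} Divide $[0,\bar s]$ into $\lceil3d^3\bar s^2\rceil$ intervals $[s_j,s_{j+1}]$ of equal length $\Delta$. Let $[s]$ denote the last grid point not exceeding $s$. Since $\wb P$ is a martingale with $\|\wb P_s\|_F^2\le d$,
\[
\int_0^{\bar s}\E\|\wb P_s-\wb P_{[s]}\|_F^2\,ds\le\Delta d\le\frac1{3d^2\bar s}.
\]
Both $\E\|\Sigma_s\|_F^2$ and $\E\|\theta\theta^\T\|_F^2$ are at most $\E\|\theta\|^4\le3d^2$. By Cauchy--Schwarz and~\eqref{eq:cost},
\begin{equation}\label{eq:grid}
\int_0^{\bar s}\E\tr(\wb P_{[s]}\Sigma_s)\,ds\ge\mathcal V-1,\qquad\int_0^{\bar s}\E\big[\theta^\T\wb P_{[s]}\theta\big]\,ds\le2\mathcal V+1.
\end{equation}

\paragraph{The strategy.} Let $m:=N\bar s$. At the start of block $j$, the strategy holds a simulated path of $Z$ on $[0,s_j]$. It pulls each $x_i$ exactly
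\[
n_{ij}:=\big\lceil m\,\P\{i\in T\mid\cG_{s_j}\}/l_i^2\big\rceil
\]
times. Since $\bar s\le10^{12}N^{12}$ and $l_i\ge N^{-2}$, the total number $t^\star$ of pulls is at most $N^C$.

Let $U_j:=m^{-1}\sum_in_{ij}l_i^2u_iu_i^\T$. Because $P/5\preceq\sum_{i\in T}u_iu_i^\T\preceq9P$ and $K\le N$,
\begin{equation}\label{eq:U}
\wb P_{s_j}/5\preceq U_j\preceq9\wb P_{s_j}+I/\bar s\preceq10I,\qquad U_j^{1/2}\succeq U_j/\sqrt{10}\succeq\wb P_{s_j}/16.
\end{equation}
Let $\zeta_j$ be the sum of $\xi_tV^{-1/2}x_t$ over block $j$. Given the past, $\zeta_j\sim\cN(0,mU_j)$. By Prop.~\ref{prop:cited}(a), $\wt W_s:=Z_s-\int_0^s\wb\theta_r\,dr$ is a $(\cG_s)$-Brownian motion. Hence, in the fictitious problem, the vector
\[
\zeta'_j:=\sqrt{m/\Delta}\;U_j^{1/2}\big(\wt W_{s_{j+1}}-\wt W_{s_j}\big)
\]
has this same law given $\cG_{s_j}$. After observing $\zeta_j$, the strategy extends $Z$ to $[0,s_{j+1}]$ by sampling from its conditional law given $\cG_{s_j}$ and $\zeta'_j=\zeta_j$. By induction, the simulated path has the correct law and $\zeta_j=\zeta'_j$ almost surely. For the analysis, we finally draw $(T,\theta)$ from its conditional law given the path.

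\paragraph{The resulting error.} For any vector $\vartheta$, we have $Q_{t^\star}\ge2S_{t^\star}^\T\vartheta-\|\vartheta\|^2_{\wb V_{t^\star}}$. We take $\vartheta:=\beta\sqrt{\Delta/m}\,V^{-1/2}\theta$ with $\beta:=1/288$. Note that
\[
\wt W_{s_{j+1}}-\wt W_{s_j}=W_{s_{j+1}}-W_{s_j}+\int_{s_j}^{s_{j+1}}(\theta-\wb\theta_s)\,ds,
\]
and that the increment of $W$ is independent of $(\theta,U_j)$. By~\eqref{eq:grid} and~\eqref{eq:U},
\begin{align*}
\E\big[S_{t^\star}^\T\vartheta\big]&=\beta\sum_j\int_{s_j}^{s_{j+1}}\E\tr\big(U_j^{1/2}\Sigma_s\big)\,ds\ge\frac\beta{16}(\mathcal V-1),\\
\E\|\vartheta\|^2_{\wb V_{t^\star}}&=\E\|\vartheta\|^2+\beta^2\Delta\sum_j\E\big[\theta^\T U_j\theta\big]\le\beta^2(18\mathcal V+9+2d).
\end{align*}
Therefore $\E Q_{t^\star}\ge(\beta/8-18\beta^2)\mathcal V-O(d)=\mathcal V/4608-O(d)$. The claim follows from~\eqref{eq:cost}.\qed

\subsection{Final Bound}\label{app:final}

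By Lem.~\ref{lem:quantile}, every strategy satisfies $\E\max_{t\le n}Q_t\le2c^\star(n,\delta)+50$ when $\delta\le1/2$. Lem.~\ref{lem:info} and~\ref{lem:strategy}, applied to every $N$-admissible design, thus give
\begin{equation}\label{eq:lb1}
\cE_N=O\big(c^\star(n,\delta)+d\big).
\end{equation}

Now pull the $i$-th vector of an $N$-stable basis $n_i\ge N^3$ times, and let $z_i$ be the sum of its noises divided by $\sqrt{n_i}$. The unregularized design matrix dominates $I$, so at the end $Q\ge\frac12\sum_iz_i^2$. With $n_i=N^3$, the sum is $\chi^2_d$-distributed. Hence
\begin{equation}\label{eq:lb2}
c^\star(n,\delta)=\Omega\big(d+\log(1/\delta)\big).
\end{equation}

Alternatively, start from $n_i=N^3$ and double $n_i$ at most $k:=\lfloor\log_2N\rfloor$ times, stopping when $z_i^2\ge\frac12\log k$. Each doubling replaces $z_i$ by $(z_i+g)/\sqrt2$, where $g$ is a fresh standard Gaussian. It therefore reaches the threshold with conditional probability at least $\P\{g\ge\sqrt{\log k}\}=\Omega(1/k)$. The threshold is then reached with probability $\Omega(1)$ overall, and so
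\[
d\log\log N=O\big(c^\star(n,\delta)+1\big).
\]
Together with~\eqref{eq:lb1} and~\eqref{eq:lb2}, this proves Thm.~\ref{th:lower}.\qed

\section{Confidence Sets (Proof of Thm.~\ref{th:upper})}\label{app:upper}

\subsection{Proof of Lem.~\ref{lem:mixture}}

For $a>0$, the process
\[
M_t:=\int\exp\Big(a\,\theta^\T S_t-\tfrac{a^2}2\,\theta^\T(\wb V_t-I)\theta\Big)g(\theta)\,d\theta
\]
is a nonnegative supermartingale with $M_0=\int g$. For $t\le n$, we can lower bound it by replacing $g$ with $\gamma_{\wb V_t}$ and $\wb V_t-I$ with $\wb V_t$. This gives
\[
M_t\ge(1+a^2)^{-d/2}\exp\Big(\frac{a^2Q_t}{2(1+a^2)}\Big).
\]
Let $q$ be the right-hand side of~\eqref{eq:radius}, and choose $1+a^2=q/d$. Since $q/d\le2+4L/d$, the event $Q_t\ge q$ implies $\log M_t\ge\frac12\big(q-d-d\log(q/d)\big)\ge L$. Ville's inequality concludes the proof.\qed

\subsection{Proof of Lem.~\ref{lem:envelope}}

Let $r_x:=(x^\T\theta)^2+1/n$. By Cauchy--Binet,
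\[
\det V(w)=\sum_Bw^B\det G_B\le\max_B\frac{\det G_B}{r^B}\prod_x(1+w_xr_x)\le\max_B\frac{\det G_B}{r^B}\;e^{\theta^\T(V(w)-I)\theta+1}.
\]
This is the first claim. For the second, note that under $\gamma_I$ the vector $(x^\T\theta)_{x\in B}$ has law $\cN(0,G_B)$, with $G_B\preceq dI$. Therefore
\[
\int\psi_B\le\Big(\frac2{\sqrt{2\pi}}\int_0^\infty\frac{e^{-y^2/(2d)}}{\sqrt{y^2+1/n}}\,dy\Big)^{|B|}.
\]
The integral over $[0,\sqrt d]$ is at most $\operatorname{arsinh}\sqrt{nd}\le1+\log(nd)$, and the remainder is at most $1$.\qed

\subsection{Proof of Thm.~\ref{th:upper}}

\paragraph{Step 1: a separated subset.} Consider the features of norm at least $1/(4n)$. Repeatedly select a longest remaining feature $y$, and delete every $x$ with $\dist(x,\R y)<\|x\|/(4n)$. By compactness, this ends with a finite set $\Psi$. Its singletons and pairs are $16n^2$-stable. Every $x\in\Phi$ is within $1/(4n)$ of zero or of some $ay$ with $y\in\Psi$ and $|a|\le1$.

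Hence, for every design $w$ of weight at most $n$, there is a design $w'$ on $\Psi$ of weight at most $n$ with $\|V(w)-V(w')\|\le1/2$. Then $\frac12V(w')\preceq V(w)\preceq\frac32V(w')$, so $\gamma_{V(w)}(\theta)\le(3/2)^{d/2}\gamma_{V(w')}(\theta/\sqrt2)$. Lem.~\ref{lem:mixture} and~\ref{lem:envelope} give
\begin{equation}\label{eq:H}
c^\star(n,\delta)=O\big(H+d+\log(1/\delta)\big),\qquad H:=\log\int\max_{B\subseteq\Psi}\psi_B.
\end{equation}

\paragraph{Step 2: a random stable set.} Draw $\theta$ from the density $f:=e^{-H}\max_B\psi_B$. Let $B$ attain the maximum at $\theta$, with ties broken in a fixed order, and let $p_x:=\P\{x\in B\}$. For any independent set $A$ and $x\in A$,
\[
\psi_A/\psi_{A-x}\le\sqrt n\,\dist\big(x,\spn(A-x)\big)\le\sqrt n.
\]
Thus $B$ is $\sqrt n$-stable, and $\psi_B\le n^{|B\setminus A|/2}\psi_A$ for every $A\subseteq B$. Take $A:=\{x\in B:p_x\ge1/n\}$. By Jensen's inequality and $\sum_xp_x\le d$,
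\[
\E\log\frac{p^A\psi_A(\theta)}{f(\theta)}\le\log\sum_{A'}p^{A'}\int\psi_{A'}\le d\log(e\ell).
\]
The left-hand side is at least $H+\E\log p^A-\frac12\log(n)\,\E|B\setminus A|$. Therefore
\[
H\le\sum_xp_x\min\{\log(1/p_x),\log n\}+d\log(e\ell).
\]

\paragraph{Step 3: subsampling.} Let $\wh p_x$ be the fraction of $n$ independent copies $B_1,\dots,B_n$ of $B$ that contain $x$. By symmetry and Jensen's inequality,
\[
\E\big[\wh p_x\log(1/\wh p_x)\big]=p_x\,\E\big[\log(1/\wh p_x)\mid x\in B_1\big]\ge-p_x\log(p_x+1/n).
\]
We can therefore fix a realization with $H\le\Ent(\wh p)+d\log(2e\ell)$. The support of $\wh p$ has at most $nd$ elements, and $\wh p_x\ge1/n$ on it.

\paragraph{Step 4: from frequencies to leverage scores.} Let
\[
\rho:=4n^2d^2,\qquad j:=\min\big\{\lceil\log_2\log n\rceil,\ \lfloor\log_2d\rfloor+1\big\}.
\]
Apply Lem.~\ref{lem:balance} on the support of $\wh p$, with targets $\wh p/4$ and cap $\rho^j$. Call the resulting design $w$, with matrix $V$ and scores $\tau$. Since $j=O(\Lambda)$ and $d\le n$, it is $N$-admissible.

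For $\lambda\ge1$, let $F(\lambda):=\sum_{x:w_x\ge\lambda}\wh p_x$. We claim that
\begin{equation}\label{eq:decay}
F(\lambda)\ge2\lceil F(\rho\lambda)\rceil.
\end{equation}
Some $B_i$ contains at least $k:=\lceil F(\rho\lambda)\rceil$ features of weight at least $\rho\lambda$. They form a $\sqrt n$-stable set, so $V$ has $k$ eigenvalues of size at least $\rho\lambda/(nd)=4nd\lambda$. On the other hand, $V_0:=I+\sum_{x:w_x<\lambda}w_xxx^\T\preceq2nd\lambda I$. The matrix $I-V^{-1/2}V_0V^{-1/2}$ is positive semidefinite, and its quadratic form is at least $1/2$ on each of the top $k$ eigenvectors of $V$. Its trace is $\sum_{x:w_x\ge\lambda}\tau_x\le F(\lambda)/4$. This proves~\eqref{eq:decay}.

Since $F(1)\le d$, it follows that $F(\rho^j)\le d2^{-j}$, and that $F(\rho^j)=0$ if $2^j>d$. In either case, the features with $w_x\ge\rho^j$ contribute at most $d$ to $\Ent(\wh p)$. All others satisfy $\wh p_x/8\le\tau_x\le\wh p_x/4$. Hence $\Ent(\wh p)\le8\cE_N+d$, and~\eqref{eq:H} concludes the proof.\qed

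\section{Finite Feature Sets (Proof of Thm.~\ref{th:finite})}\label{app:finite}

\paragraph{Upper bound.} Each design on $\Phi$ has the same matrix as a design on $\Phi_0$ of no larger weight. The set $\Phi_0$ has at most $2^db(\Phi)$ independent subsets. We apply Lem.~\ref{lem:mixture} with $g=\sqrt e\sum_B\psi_B$ and use Lem.~\ref{lem:envelope}.

\paragraph{Lower bound.} Let $N_0:=\lceil128\kappa^2K\rceil$. By Thm.~\ref{th:lower}, applied with an integer $N=n^{\Theta(1)}\ge N_0$, it suffices to show that
\begin{equation}\label{eq:bases}
\log b(\Phi)=O\big(\cE_{N_0}+d\log\log N_0\big).
\end{equation}
Let $B$ be a uniformly random basis in $\Phi_0$, with marginals $p$. We reveal a part of $B$ that carries about half of its entropy at most, and we bound the remaining entropy using one design.

\textit{The revealed part.} Apply Lem.~\ref{lem:balance} to $B$ with targets $1/64$ and cap $\kappa^2$. This gives a design $w$ with matrix $V$. We have $\tau_x=a_x/(1+a_x)$, where
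\[
a_x:=w_x\,x^\T(V-w_xxx^\T)^{-1}x\ge w_x\dist\big(x,\spn(B-x)\big)^2\ge w_x/\kappa^2.
\]
Since $\tau_x\le1/64$, no weight reaches the cap. Thus $\tau_x\ge1/128$ for all $x\in B$, and each weight takes one of at most $7+2\log_2\kappa$ values.

Complete the vectors $\sqrt{w_x}V^{-1/2}x$ to a decomposition of the identity by adding short vectors, and apply Prop.~\ref{prop:cited}(b) with $\varepsilon=1/64$. This splits $B$ into two parts, each satisfying $\sum w_xxx^\T\preceq\frac34V$. Let $B'$ be the part with the smaller sum of $\log(1/p_x)$, and let $R:=(B',(w_x)_{x\in B'})$. We make all these choices deterministic functions of $B$.

We encode $B'$ with the distribution that is proportional to $p^A$, whose normalizing constant is at most $e^d$. Together with Prop.~\ref{prop:cited}(c), this gives
\[
\mathrm H(R)\le\tfrac12\Ent(p)+d+d\log(7+2\log_2\kappa)\le\tfrac12\log b(\Phi)+O(d\log\log N_0).
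\]

\textit{The remaining part.} The matrix $D:=I+\sum_{x\in B'}w_xxx^\T$ is determined by $R$ and satisfies $V/4\preceq D\preceq V$. For $x\in B$, we have $\|x\|_{D^{-1}}^{-2}\le128w_x\le128\kappa^2$. Hence
\[
\sum_{x\in B}\frac{xx^\T}{\|x\|^2_{D^{-1}}}\preceq128V\preceq512D.
\]
Fix a value of $R$, let $p'_x:=\P\{x\in B\mid R\}$, and set $w'_x:=p'_x/\|x\|^2_{D^{-1}}$. This design is $N_0$-admissible. Averaging the last display given $R$ shows that $V(w')\preceq513D$, and so $\tau_x(w')\ge p'_x/513$.

The function $t\log(1/t)$ is increasing on $[0,1/e]$ and bounded by $1/e$, and at most $ed$ scores exceed $1/e$. Therefore $\cE_{N_0}\ge\Ent(p')/513-d$. By subadditivity of entropy,
\[
\mathrm H(B\mid R)\le\E\Ent(p')+d\le513\,\cE_{N_0}+514d.
\]
Since $\log b(\Phi)=\mathrm H(R)+\mathrm H(B\mid R)$, rearranging gives~\eqref{eq:bases}.\qed

\section{Examples (Proof of Cor.~\ref{cor:examples})}\label{app:examples}

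\paragraph{Graphs.} Independent sets are forests and bases are spanning trees. Remove an edge from a forest. One of its endpoints now lies in a component that does not contain vertex $0$, and the indicator of this component is orthogonal to all remaining edges of the forest. This shows that $\kappa\le\sqrt{2d}$. Since $K\le d^2$, Thm.~\ref{th:finite} applies.

\paragraph{The other two cases.} The upper bounds follow from $c^\star(n,\delta)\le d\log(1+n/d)+2\log(1/\delta)$~\cite{aps}. For the hypercube we also use the explicit bound of Thm.~\ref{th:finite}, with $b(\Phi)\le2^{d^2}$.

For the lower bounds, we apply Thm.~\ref{th:lower} with $N=n^{\Theta(1)}\ge(2d)^4$. Suppose $\Phi$ contains $K\le N$ unit vectors that are pairwise $N$-stable and satisfy $\sum xx^\T=(K/d)I$. Every hyperplane is then at distance at least $1/\sqrt d$ from one of them. A basis of maximal volume among them is thus $\sqrt d$-stable, and Asm.~\ref{asm:span} holds. Unit weights give $\tau_x=d/(K+d)$, so $\cE_N\ge\frac d2\log(K/d)$.

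For the hypercube, let $k:=\min\{d-1,\lfloor\log_2N\rfloor\}$. Choose $d$ distinct characters of $\mathbb F_2^k$, including the trivial one and $k$ independent ones. Their values, divided by $\sqrt d$, give $K=2^k$ such vectors, which are pairwise $\sqrt d$-stable.

For the trigonometric features, take $K$ equally spaced points, where $K$ is the largest odd integer not exceeding $\sqrt N$. The identity for $\sum xx^\T$ holds because $K>d$. The first two coordinates show that each vector is at distance at least $\sqrt{2/d}\,\sin(\pi/K)\ge1/N$ from the line through any other.\qed

\section{Auxiliary Results}

\subsection{Known Results}

\begin{proposition}\label{prop:cited}
The following statements hold.
\begin{enumerate}
\item[(a)] \cite{gsv,liptser} Let $\theta\in\R^d$ be square integrable, let $W$ be an independent standard Brownian motion, and let $Z_s=s\theta+W_s$. Write $\wb\theta_s=\E[\theta\mid Z_r,\,r\le s]$. Then $\mathrm I(\theta;Z_s)=\frac12\int_0^s\E\|\theta-\wb\theta_r\|^2\,dr$, and $Z_s-\int_0^s\wb\theta_r\,dr$ is a standard Brownian motion in the filtration of $Z$.
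\item[(b)] \cite[Cor.~1.5]{mss} If $\sum_iv_iv_i^\T=I$ and $\|v_i\|^2\le\varepsilon$ for all $i$, then the indices can be split into two sets, each satisfying $\|\sum v_iv_i^\T\|\le(1/\sqrt2+\sqrt\varepsilon)^2$.
\item[(c)] \cite{aov} If $p$ is the vector of marginals of a uniformly random basis of a matroid with $b$ bases, then $\Ent(p)\le\log b$.
\item[(d)] \cite{tal} Let $\xi\sim\cN(0,1)$, and let $F$ be the nondecreasing map such that $F(\xi)$ has a given law $\mu$. Then $\E(F(\xi)-\xi)^2\le2\,\mathrm{KL}(\mu\,\|\,\cN(0,1))$.
\end{enumerate}
\end{proposition}

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:balance}
Let $\Psi\subseteq\Phi$ be finite, with targets $q_x\in(0,1]$ and a cap $\bar w\ge1$. There is a design on $\Psi$ with $w_x\in\{q_x,2q_x,4q_x,\dots\}$, $w_x<2\bar w$, and $\tau_x\le q_x$ for all $x$, such that $\tau_x\ge q_x/2$ whenever $w_x<\bar w$.
\end{lemma}

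\begin{proof}
Start from $w=q$, for which $\tau\le q$. While some $x$ has $w_x<\bar w$ and $\tau_x<q_x/2$, double $w_x$. This at most doubles $\tau_x$ and does not increase any other score. The process ends because the weights are bounded.
\end{proof}

\begin{lemma}\label{lem:quantile}
Every strategy satisfies $\E\max_{t\le n}Q_t\le\big(\sqrt{c^\star(n,1/2)}+5\big)^2$.
\end{lemma}

\begin{proof}
Write $G(x,\xi):=\max_{t\le n}\sqrt{Q_t}$ as a function of the feature sequence $x$ and the noise sequence $\xi$. For fixed $x$, it is $1$-Lipschitz in $\xi$ and vanishes at $\xi=0$. Hence $\mu:=\sup_\pi\E G$ is finite.

Fix a strategy and condition on its internal randomness, so that $x=x(\xi)$. Let $A:=\{G\ge\mu+r\}$ with $r\ge0$, and suppose $\P(A)>0$. Apply Prop.~\ref{prop:cited}(d) to the successive conditional laws of $\xi_1,\dots,\xi_n$ under $\P(\cdot\mid A)$, and use the chain rule for relative entropy. We obtain a sequence $\xi'$ with law $\P(\cdot\mid A)$ such that $\xi'_t$ is a function of $\xi_1,\dots,\xi_t$ and $\E\|\xi'-\xi\|^2\le2\log(1/\P(A))$. The map $\xi\mapsto x(\xi')$ is again a valid strategy. Therefore
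\[
\mu+r\le\E\,G(x(\xi'),\xi')\le\E\,G(x(\xi'),\xi)+\E\|\xi'-\xi\|\le\mu+\sqrt{2\log(1/\P(A))}.
\]
Thus $\P\{G\ge\mu+r\}\le e^{-r^2/2}$ for every strategy. Integrating gives $(\E G^2)^{1/2}\le\mu+\sqrt2$ and $\E(G-\mu)_+\le\sqrt{\pi/2}$.

A strategy with $\E G\ge\mu-0.1$ then has $\E(\mu-G)_+<1.4$, so $\P\{G>\mu-3\}>1/2$. It follows that $\mu\le\sqrt{c^\star(n,1/2)}+3$, which proves the claim.
\end{proof}

\end{document}
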